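# When Does Learned Termination Fail? Sharp Regret and a Critical Step Size for Option-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

An option-critic agent decides whether to end its current option by comparing it with the option that would replace it. Liu and Jing (2026a) showed that a hard version of this test can cost regret $(T-2)/64$ where always terminating costs $O(\ln T)$. We make their separation sharp and extend it to termination functions learned by gradient. First, the worst case of the hard rule lies between $T-4$ and $T-1$, and the lower bound needs no reward noise. Second, in their two-step MDP, a sigmoid trained by the termination gradient has a critical step size, which we determine exactly. Below it, regret is almost surely logarithmic. Above it, expected regret is linear, although every value estimate converges to the truth. Every positive step size fails on some instance. Third, the learned rule has worst-case regret $\Omega(T/\ln T)$ in that MDP under every option selector, and $T^{1-o(1)}$ in the single-state bandit.

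## 1 Introduction

With exact values, interrupting an option whenever a better one is available cannot hurt (Sutton et al., 1999). Option-critic turns this comparison into a gradient for a termination probability (Bacon et al., 2017). During learning, however, the proposed replacement is often an experiment, and refusing it because it looks worse suppresses exploration.

Liu and Jing (2026a, Theorem 2) made this precise for a two-level UCB agent. On one instance with two options and two actions each, greedy interruption has regret at least $(T-2)/64$, and a two-step MDP also forces linear regret. Their proof needs two unlucky rewards and a termination probability of exactly zero. It leaves open how large the loss can be, whether accurate estimates remove it, and whether it affects the sigmoid that option-critic trains, which never reaches zero. We answer these questions in their two models.

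**Greedy interruption can lose all but a constant.** The leading constant $1/64$ improves to the optimal value $1$, on instances with deterministic rewards. On an open set of stochastic instances, the probability of failure tends to one as the warm start grows.

**The learned rule has an exact critical step size.** On the earlier two-step counterexample the sigmoid recovers almost surely, at every step size. It fails on other instances, for a different reason: each exploratory pull of a poor action lowers the termination probability, and exploration can become too slow to keep up with UCB. We compute the step size at which this happens, allowing a deliberation cost.

**The worst-case loss survives changes to the agent and the model.** No option selector brings it below order $T/\ln T$ in the two-step MDP. Without episode resets, two-level UCB still loses $T^{1-o(1)}$. Always terminating guarantees $O(\sqrt{T\ln T})$ on the same classes.

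## 2 Setup

**Two-level UCB.** We use the model of Liu and Jing (2026a). A *leaf* is an option–action pair, and we identify an option with its set of leaves. There are $M$ leaves and at least two options. Leaf $i$ gives independent, identically distributed rewards in $[0,1]$ with mean $\mu_i$, and $\mu^\star=\max_i\mu_i$.

Initially each leaf is pulled $m$ times, in any order, with $m=1$ except in Theorem 1(b). Let $N_i(t)$ and $\hat\mu_i(t)$ be the count and sample mean before round $t$. The index of leaf $i$ is
$$u_i(t)=\hat\mu_i(t)+\frac{s_t}{\sqrt{N_i(t)}},\qquad s_t=\sqrt{2\ln t}.$$
The *proposal* $j_t$ is the leaf of largest index, and $\ell_t$ is the leaf of largest index in the current option. Ties follow a fixed order. The agent executes $j_t$ if it terminates ($X_t=1$) and $\ell_t$ otherwise ($X_t=0$). The advantage of continuing uses raw values, as in the earlier theorem:
$$A_t=\hat\mu_{\ell_t}(t)-\hat\mu_{j_t}(t).$$

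**Two models.** In the *continuing* model, the current option is the one executed in the previous round. In the *episodic* model, a round is a two-step episode. Its first step gives no reward and admits only one option $B$, so the current option at the decision is always $B$.

**Termination rules.** The rule $\beta\equiv1$ always terminates. Greedy interruption, $\mathrm{gi}$, terminates exactly when $A_t\le0$. The termination gradient, $\mathrm{tg}$, keeps a logit for each option. If $\theta$ is the logit of the current option, it terminates with probability $\beta_t=1/(1+e^{-\theta})$ and updates
$$\theta\leftarrow\theta-\alpha\,\beta_t(1-\beta_t)\,(A_t+\eta).$$
Here $\alpha>0$ is the step size, and $\eta\in[0,1]$ is the deliberation cost of Harb et al. (2018). Initial logits are arbitrary fixed reals unless specified.

**Regret.** Let $\mathrm{Reg}_T$ be the sum of $\mu^\star-\mu_i$ over the leaves executed in $T$ rounds, and let $\mathcal R_T=\mathbb E\,\mathrm{Reg}_T$. In both models $\beta\equiv1$ is UCB1 on the leaves. Its regret is $O(\ln T)$ on each instance and $O(\sqrt{MT\ln T})$ uniformly (Auer et al., 2002; Liu and Jing, 2026a). Appendix A proves all the theorems below.

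## 3 Greedy interruption can lose all but a constant

Say that an option $G$ *straddles with margin* $\gamma>0$ if each of its leaves has mean at least $\gamma$ above all leaves outside $G$, or at least $\gamma$ below all of them, and both kinds occur. Such a $G$ is the unique optimal option.

**Theorem 1 (Sharp separation).** *Consider the continuing model.*

*(a) Over instances with two options and two actions each, for every $T\ge7$,*
$$T-4\;\le\;\sup\mathcal R_T^{\mathrm{gi}}\;\le\;T-1.$$
*Specifically, with deterministic rewards $G=\{1,0\}$ and $B=\{\varepsilon,\varepsilon\}$, where $0<\varepsilon\le1/10$, we have $\mathrm{Reg}_T^{\mathrm{gi}}=1+(1-\varepsilon)(T-5)$.*

*(b) On any instance in which $G$ straddles with margin $\gamma$, greedy interruption executes $G$ only finitely often with probability at least $1-2Me^{-m\gamma^2/2}$.*

The poor action of $G$ is rejected correctly. Because it is never pulled, its index grows and hides the good action from the selector. This situation is common. If four means are drawn independently from a continuous law and assigned two to each option, some option straddles with probability $1/3$.

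## 4 The learned termination function has a critical step size

In the episodic model put $\mu_B=\max_{i\in B}\mu_i$ and $\Delta=\mu^\star-\mu_B$. For $\eta<\Delta$, so that leaving $B$ is worth its cost, define
$$F_\eta(\lambda)=\sum_{i\notin B}\frac{2(\mu_B+\eta-\mu_i)}{(\lambda-\mu_i)^2},\qquad \Lambda_\eta=\sup_{\lambda>\mu^\star}F_\eta(\lambda)\in[0,\infty).$$

**Theorem 2 (Critical step size).** *Run $\mathrm{tg}$ on any episodic instance with $\Delta>\eta$. Almost surely every leaf is pulled infinitely often, so every sample mean converges to the true mean. Moreover:*

*(a) If $\alpha\Lambda_\eta<1$, then almost surely $1-\beta_t=O(1/t)$ and $\mathrm{Reg}_T=O(\ln T)$. In particular $\mathcal R_T=o(T)$.*

*(b) If $\alpha\Lambda_\eta>1$, then with positive probability the leaves outside $B$ are executed only $O(\ln T)$ times. In particular $\mathcal R_T=\Omega(T)$.*

The formula has a simple reading. To bring the index of leaf $i$ down to $\lambda$, UCB needs about $2\ln t/(\lambda-\mu_i)^2$ pulls. When $\beta_t$ is small, the wait for each pull lowers the logit by $\alpha(\mu_B+\eta-\mu_i)$ on average. Reaching level $\lambda$ would therefore leave $\beta_t\approx t^{-\alpha F_\eta(\lambda)}$. If the exponent exceeds one, these probabilities are summable and the required pulls need never occur.

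In the two-step example of Liu and Jing, every leaf outside $B$ is optimal. Thus $\Lambda_0=0$, and the learned rule recovers at every step size.

In contrast, take means $B=\{\frac12,\frac12\}$ and $G=\{\frac12+\Delta,\frac12-10\Delta\}$. Then
$$F_0\bigl(\tfrac12+11\Delta\bigr)=\Bigl(\frac{20}{441}-\frac1{50}\Bigr)\frac1\Delta>\frac1{40\Delta}.$$
Regret is linear whenever $\Delta\le\min\{\alpha/40,1/20\}$. So the separation between $\Omega(T)$ and $O(\ln T)$ holds for the learned rule at **every** step size, with two options and two actions each. Since $\Lambda_\eta$ is nondecreasing in $\eta$, a deliberation cost never raises the critical step size.

**Theorem 3 (Worst-case rate).** *Let $\eta=0$, $\alpha\le1$ and $M\ge4$, and start the logit at zero. There is an absolute constant $c>0$ such that, with suprema over episodic instances with $M$ leaves,*
$$c\min\{1,\alpha M\}\le\sup\,\liminf_{T\to\infty}\frac{\mathcal R_T^{\mathrm{tg}}}T\le\sup\,\limsup_{T\to\infty}\frac{\mathcal R_T^{\mathrm{tg}}}T\le\min\{1,\alpha M/2\}.$$
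*The lower bound holds with deterministic rewards.*

## 5 Changing the selector or removing the reset does not restore the guarantee

A *selector* is any rule that chooses $j_t$ and $\ell_t\in B$ from the past, in place of UCB. It may randomise, and it may know the horizon and the reward distributions.

**Theorem 4 (Every selector).** *There is an absolute constant $c>0$ with the following property. Fix $\alpha$, $\eta$ and the initial logit. For every large $T$ there is an episodic instance, with two options and two actions each, on which every selector has*
$$\mathcal R_T^{\mathrm{tg}}\ge c\,\alpha\,T/\ln T.$$

**Theorem 5 (No resets).** *Fix $\alpha>0$ and the initial logits, and let $\eta=0$. For two-level UCB in the continuing model, over deterministic instances with two options and two actions each,*
$$\sup\mathcal R_T^{\mathrm{tg}}=T^{1-o(1)}.$$

## 6 Related work

**Termination in option-critic.** The closest result is Theorem 2 of Liu and Jing (2026a). The two models and the idea that termination can veto exploration are theirs, and they ask whether deliberation costs avoid the problem. Their later paper compares execution modes through exact values (Liu and Jing, 2026b). Ammoura et al. (2026) study a learned deliberation cost empirically. We know of no earlier regret threshold for the termination gradient.

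**Greedy bandit algorithms.** Linear regret of greedy play has been studied in considerable generality (Banihashem et al., 2023; Slivkins et al., 2025; Zhou et al., 2026). Those failures rest on estimates that stay wrong, whereas Theorems 1, 2, 3 and 5 give failures with exact estimates. Theorem 4 uses anti-concentration of early rewards, as Banihashem et al. do.

**Softmax policy gradient.** Mei et al. (2023) observed that gradient updates keep action probabilities from decaying faster than $1/t$, which forces infinite exploration. We use the same observation. Baudry et al. (2025) found a step-size threshold between logarithmic and polynomial regret for the stochastic gradient bandit. Our threshold concerns a sigmoid that gates a separate learner, and crossing it gives linear regret.

**UCB allocations.** Describing pull counts through a common index level is an established technique (Kalvit and Zeevi, 2021; Han et al., 2024). Here termination can hold that level above $\mu^\star$ for ever.

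## 7 Discussion

Correct values do not make return-driven termination safe, even when every option–action pair is executed infinitely often. What matters is whether terminations arrive as fast as the selector needs them. In the episodic model, $\alpha\Lambda_\eta$ decides this.

**Limitations.** Like the theorem we improve, our results compare the current option with the selector's proposal. They do not cover implementations that subtract the largest option value, where the advantage is never positive. The logarithmic bound in Theorem 2(a) is pathwise and is not claimed in expectation. The instances in Theorems 4 and 5 depend on $T$.

**Future work.** The critical case $\alpha\Lambda_\eta=1$ remains open, as do the tightness of Theorem 4 and the subpolynomial factor in Theorem 5.

## Appendix A: Proofs

### A.1 Indices, logits and coins

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.

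**Lemma 6 (Indices).** *(a) If $u_k(t)\ge u_i(t)$ and $\hat\mu_k(t)<\hat\mu_i(t)$, then $u_k>u_i$ in later rounds for as long as both counts are unchanged. (b) A leaf $k$ pulled finitely often eventually has a larger index than any leaf $i$ pulled infinitely often.*

*Proof.* In (a) we have $N_k<N_i$, so $u_k-u_i$ increases strictly with $s_t$. In (b), $s_t(N_k^{-1/2}-N_i^{-1/2})\to\infty$. ∎

**Lemma 7 (Two potentials).** *Put $L=e^\alpha$, $\Phi(\theta)=\theta+e^\theta$ and $Z(\theta)=e^{-\theta}-e^\theta-2\theta$. Let $\beta=1/(1+e^{-\theta})$, $|a|\le2$ and $\theta'=\theta-\alpha\beta(1-\beta)a$. Then $|\theta'-\theta|\le\alpha$, and:*

*(a) $0\le\Phi(\theta')-\Phi(\theta)+\alpha\beta a\le\alpha^2L\beta a^2$;*

*(b) $Z(\theta')-Z(\theta)=\zeta\alpha a$ for some $\zeta\in[1/L,L]$;*

*(c) $Z(\theta)/2\le1/\beta\le2+\max\{Z(\theta),0\}$.*

*Consequently $\beta_t\ge c_0/t$, where $c_0>0$ depends only on $\alpha$ and the initial logits.*

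*Proof.* Write $h=\theta'-\theta$. The expression in (a) equals $e^\theta(e^h-1-h)$, which lies in $[0,Le^\theta h^2]$. Now use $e^\theta(1-\beta)=\beta$.

For (b), $-Z'(\theta)=2+e^\theta+e^{-\theta}=1/(\beta(1-\beta))$. This changes by a factor of at most $L$ between $\theta$ and $\theta'$, so the mean value theorem gives the claim.

Part (c) is immediate for $\theta\ge0$. For $\theta<0$ it follows from $e^{-\theta}-1\le Z(\theta)\le2e^{-\theta}$. Finally, (b) gives $Z=O(t)$, and (c) gives the last claim. ∎

**Lemma 8 (Counting).** *For each $\delta>0$ there is $K$ such that any adapted indicators $Y_v$ with conditional means $p_v$ satisfy, with probability at least $1-\delta$,*
$$\Bigl|\sum_{v<t}(Y_v-p_v)\Bigr|\le K\Bigl(1+\sum_{v<t}p_v\Bigr)^{2/3}\quad\text{for all }t.$$
*In particular, almost surely the sums of $Y_v$ and of $p_v$ are both bounded or are asymptotically equivalent.*

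*Proof.* For each integer $k\ge1$, the processes $\exp\bigl(\pm\sum(Y_v-p_v)/k-\sum p_v/k^2\bigr)$ are supermartingales, because $e^y\le1+y+y^2$ for $|y|\le1$. Outside an event of probability $\sum_k2e^{-kx}$, we therefore have $|\sum(Y_v-p_v)|\le\sum p_v/k+k^2x$ for all $k$ and $t$. Choose $x$ large and $k=\lceil(1+\sum p_v)^{1/3}\rceil$. ∎

We also use the following union bound, for deterministic $q_v\ge0$:
$$\Pr(\exists v:\ X_v=1\text{ and }\beta_v\le q_v)\le\sum_vq_v.\tag{1}$$

### A.2 Proof of Theorem 1

**Part (a).** Initialisation pulls an optimal leaf, which gives the upper bound.

On the stated instance, the leaf of value $1$ is proposed and executed in rounds $5$, $6$ and $7$. For the last two rounds this follows from
$$1+s_6/\sqrt2>2.33>s_6+0.1,\qquad 1+s_7/\sqrt3>2.13>s_7+0.1.$$
From round $8$ on we have $s_t>2$. The index $1+s_t/2$ of that leaf is then below the index $s_t$ of the zero leaf.

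In round $8$ the proposal lies in $B$ and $A_8=-\varepsilon$, so the agent moves to $B$. Round $9$ executes the other leaf of $B$. Afterwards both indices in $B$ are at most $\varepsilon+s_t/\sqrt2<s_t$. The zero leaf is thus proposed for ever, and is refused because $A_t=\varepsilon>0$.

The leaves of $G$ receive four pulls and one pull respectively. This gives the regret formula, and letting $\varepsilon\to0$ gives $T-4$.

**Part (b).** Let $Y_1,Y_2,\dots$ be the rewards of leaf $i$. By Hoeffding's lemma, $\exp\bigl(\pm2\gamma\sum_{k\le n}(Y_k-\mu_i)-n\gamma^2/2\bigr)$ is a supermartingale. Hence, with the stated probability, every sample mean based on at least $m$ rewards has error less than $\gamma/2$.

Work on this event. In sample mean, the high leaves of $G$ then exceed all outside leaves, which exceed the low leaves of $G$.

Suppose the agent leaves $G$ in a round $t$ after initialisation. Since $A_t\le0$, the leaf $\ell_t$ is low. By Lemma 6(a), its index stays above those of all high leaves until $G$ is executed again. So every later proposal in $G$ is low and is refused, and the agent never returns.

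Suppose instead that the agent stays in $G$ for ever. By Lemma 6(b), all leaves of $G$ are pulled infinitely often, and all late proposals lie outside $G$. In a late round with $\ell_t$ low, the agent leaves $G$. This is a contradiction. ∎

### A.3 Proof of Theorem 2

Call a leaf *outside* if it is not in $B$. An outside leaf is executed only when it is proposed. Let $\theta_t$ be the logit of $B$ before round $t$, and put
$$d_i=\mu_B+\eta-\mu_i,\qquad n_t=\sum_{i\notin B}N_i(t),\qquad S_t=\sum_{i\notin B}d_iN_i(t).$$

Draw the reward sequence of every leaf in advance and condition on these sequences. By the law of the iterated logarithm, almost surely the sample means converge as their counts grow, and there is a sequence $\varepsilon_t\downarrow0$ such that
$$(1-\varepsilon_t)\frac{s_t}{\sqrt{N_i(t)}}\le u_i(t)-\mu_i\le(1+\varepsilon_t)\frac{s_t}{\sqrt{N_i(t)}}\tag{2}$$
whatever the termination coins do. Constants below may depend on the reward sequences.

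For large $t$, (2) shows that a leaf can outrank a leaf of higher mean only if its count is $O(\ln t)$. This gives:

> **(U)** Only $O(\ln t)$ rounds before $t$ execute a suboptimal proposal, or a leaf of $B$ with mean below $\mu_B$.

Since $\Delta>0$, this includes all rounds with $j_v\in B$.

The bound $\beta_t\ge c_0/t$ and Lemma 8 give infinitely many terminations almost surely. Some leaf is therefore proposed and pulled infinitely often. By Lemma 6(b), every leaf is pulled infinitely often.

#### Part (a)

**Step 1: a lower bound on the logit.** We first show that, for large $v$, $n_v\le v/2$ implies $j_v\notin B$. In that case some leaf $k\in B$ was pulled in a round $r<v$ with $r\ge N_k(r)\ge v/(3M)$. In round $r$, all indices in $B$ were at most $u_k(r)\le\mu_B+o(1)$. Since $s_v/s_r\to1$, (2) gives the same bound in round $v$. An optimal leaf has index at least $\mu^\star$, so $j_v\notin B$.

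Thus, with finitely many exceptions, the rounds $v<t$ with $j_v\in B$ satisfy $v<2n_t$. By (U), there are $O(\ln n_t)$ of them.

In rounds with $j_v=i\notin B$ we have $A_v+\eta\le d_i+o(1)$. Lemma 8 gives $\sum_{v<t}\beta_v\mathbf 1\{j_v=i\}\sim N_i(t)$. Summing the lower bound of Lemma 7(a) yields
$$\Phi(\theta_t)\ge-\alpha S_t-o(n_t).\tag{3}$$

**Step 2: an upper bound on $S_t$.** The map $\eta\mapsto\Lambda_\eta$ is a finite supremum of affine functions on $(-\infty,\Delta)$, so it is continuous there. Choose $\delta>0$ with $\eta+\delta<\Delta$ and $\gamma:=\alpha\Lambda_{\eta+\delta}<1$. Call an outside leaf *low* if $d_i+\delta>0$ and *high* otherwise. Optimal leaves are high.

Let $k$ be low, let $i$ be high, and let $v<t$ be the last pull of $k$. Then $v\to\infty$ with $t$, and $u_k(v)\ge u_i(v)$ gives
$$s_v\Bigl[\frac{1+\varepsilon_v}{\sqrt{N_k(v)}}-\frac{1-\varepsilon_v}{\sqrt{N_i(v)}}\Bigr]\ge\mu_i-\mu_k>0.$$
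This remains true with $s_t$ in place of $s_v$ and $N_i(t)$ in place of $N_i(v)$. Also $N_k(v)=N_k(t)-1\to\infty$. Hence there is $\xi_t\to0$ such that, for all these pairs,
$$\mu_k+\frac{(1+\xi_t)s_t}{\sqrt{N_k(t)}}\ge\mu_i+\frac{(1-\xi_t)s_t}{\sqrt{N_i(t)}}.$$
Let $\lambda_t$ be the maximum of the right side over high leaves. For large $t$ we have $\lambda_t>\mu^\star$, and
$$\frac{N_k(t)}{(1+\xi_t)^2}\le\frac{2\ln t}{(\lambda_t-\mu_k)^2}\ \ (k\text{ low}),\qquad\frac{N_i(t)}{(1-\xi_t)^2}\ge\frac{2\ln t}{(\lambda_t-\mu_i)^2}\ \ (i\text{ high}).$$
Multiply by $d_k+\delta>0$ and $d_i+\delta\le0$ respectively, and sum:
$$S_t+\delta n_t\le\Lambda_{\eta+\delta}\ln t+o(n_t).\tag{4}$$

**Step 3: recovery.** By (3) and (4), eventually
$$\Phi(\theta_t)\ge\tfrac12\alpha\delta n_t-\gamma\ln t.\tag{5}$$
Hence $\theta_t\ge-\gamma\ln t-1$ and $\beta_t\ge t^{-\gamma}/6$. Lemma 8 and (U) give $n_t=\Omega(t^{1-\gamma})$. Then (5) gives $\beta_t\to1$, so $n_t\sim t$. Using (5) again, $e^{\theta_t}=\Omega(t)$, and so $1-\beta_t=O(1/t)$.

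By Lemma 8, only $O(\ln T)$ rounds fail to terminate. By (U), only $O(\ln T)$ of the others are suboptimal. Bounded convergence gives $\mathcal R_T=o(T)$. ∎

#### Part (b)

Fix $\lambda>\mu^\star$ with $\alpha F_\eta(\lambda)>1$. Put
$$w_i=\frac2{(\lambda-\mu_i)^2},\qquad\rho=\sum_{i\notin B}w_i,\qquad\kappa=\frac{F_\eta(\lambda)}\rho.$$

**Step 1: a prefix of positive probability.** An outside leaf $k$ of least mean has $d_k>0$. On the path where every round terminates, every leaf is pulled infinitely often. Choose a round $t_1$ on that path with $j_{t_1}=k$, so late that all present and future sample means have error at most $d_k/4$.

For $t_0>t_1$, consider the event that the agent terminates in every round before $t_1$ and in no round of $[t_1,t_0)$. It has positive probability. By Lemma 6(a), every outside proposal in $[t_1,t_0)$ has sample mean at most $\hat\mu_k(t_1)$. By (U), all but $O(\ln t_0)$ of these rounds therefore have $A_v+\eta\ge d_k/2$. Lemma 7(b) gives $Z(\theta_{t_0})=\Omega(t_0)$, so for large $t_0$,
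$$\theta_{t_0}\le-\tfrac12\ln t_0.$$
The count $n_{t_0}=n_{t_1}$ does not depend on $t_0$.

Condition on this prefix. From now on, $o(\cdot)$ refers to $t_0\to\infty$, uniformly in later times and coins.

Put $c=\frac12\min\{\frac12,\alpha\kappa c_0\}$. Let $\tau$ be the first round $t\ge t_0$ in which either all outside indices are below $\lambda$, or $\beta_t>t^{-c}$. For large $t_0$ we have $\tau>t_0$. Steps 2 and 3 concern rounds $t_0\le t\le\tau$.

**Step 2: poor leaves receive their share of pulls.** An outside leaf $i$ pulled in a round $v\in[t_0,\tau)$ has index $u\ge\lambda$. By (2), for every outside leaf $k$,
$$N_i(v)\le\frac{(1+\varepsilon_v)^2s_v^2}{(u-\mu_i)^2},\qquad N_k(v)\ge\frac{(1-\varepsilon_v)^2s_v^2}{(u-\mu_k)^2}.$$
In particular $n_t=O(\ln t)$.

If $\mu_k\le\mu_i$, then $(u-\mu_k)/(u-\mu_i)\le(\lambda-\mu_k)/(\lambda-\mu_i)$. Set $x_i=N_i(t)/w_i$ and apply these bounds at the last pull of $i$. We obtain $x_i\le x_k+o(\ln t)$ whenever $d_i\le d_k$. This also holds if $i$ has not been pulled since $t_0$, because then $x_i=O(1)$. Therefore
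$$\rho\,(S_t-\kappa n_t)=\frac12\sum_{i,k\notin B}w_iw_k(x_i-x_k)(d_i-d_k)\ge-o(\ln t).\tag{6}$$

**Step 3: the logit follows $S_t$.** For outside $i$, let $H_i(t)=\sum_{t_0\le v<t}\beta_v\mathbf 1\{j_v=i\}$. By Lemma 8 there is an event $E$, of conditional probability at least $3/4$, on which
$$|H_i(t)-N_i(t)|\le K'N_i(t)^{2/3}\tag{7}$$
for all outside $i$ and all $t$. The constant $K'$ does not depend on $t_0$. Work on $E$.

Fix $\xi>0$ and a count $n_0$ from which on all sample means have error at most $\xi$. Divide the rounds in $[t_0,t)$ into three groups.

1. *Rounds with $j_v\in B$, $\mu_{\ell_v}<\mu_B$ or $N_{\ell_v}(v)<n_0$.* Each executes either $\ell_v$ or an outside leaf. By (U) and Step 2, there are at most $O(\ln t)+Mn_0$ of them. Each has $\beta_v\le t_0^{-c}$.
2. *Other rounds whose proposal has count below $n_0$.* By (7), their probabilities $\beta_v$ sum to $O(n_0)$.
3. *The remaining rounds.* Here $|A_v+\eta-d_{j_v}|\le2\xi$.

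Also $1-\beta_v=1-o(1)$ throughout. Since $\xi$ is arbitrary, summing the updates and using (7) gives $\theta_t=\theta_{t_0}-\alpha S_t+o(\ln t)$. With (6),
$$\theta_t\le-\tfrac12\ln t_0-\alpha\kappa n_t+o(\ln t).\tag{8}$$
The same estimates give
$$n_t=\sum_{t_0\le v<t}\beta_v+o(\ln t)\ge c_0\ln(t/t_0)-o(\ln t).\tag{9}$$

**Step 4: escape is unlikely.** Suppose $E$ holds and $\tau<\infty$. By (8) and (9), $\theta_\tau\le-(2c-o(1))\ln\tau$, so $\beta_\tau\le\tau^{-c}$. Hence all outside indices are below $\lambda$ in round $\tau$. Then (2) gives $n_\tau\ge(\rho-o(1))\ln\tau$, and (8) gives
$$\theta_\tau\le-\bigl(\alpha F_\eta(\lambda)-o(1)\bigr)\ln\tau.$$

Fix $1<\gamma<\alpha F_\eta(\lambda)$. An outside index can fall only after a termination, so $X_{\tau-1}=1$. Yet $\beta_{\tau-1}\le e^{\theta_\tau+\alpha}\le(\tau-1)^{-\gamma}$ for large $t_0$. By (1), such a termination has probability at most $\sum_{v\ge t_0}v^{-\gamma}<1/4$.

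Thus $\tau=\infty$ with conditional probability at least $1/2$, and then $n_t=O(\ln t)$. This holds for almost every choice of reward sequences, so the event has positive unconditional probability. Fatou's lemma gives $\liminf_T\mathcal R_T/T>0$. ∎

### A.4 Proof of Theorem 3

**Upper bound.** Statement (U) holds on every instance and gives $\limsup_T\mathcal R_T/T\le\Delta\le1$. Each positive term of $F_0$ is at most $2d_i/(\Delta+d_i)^2\le1/(2\Delta)$. So $\Delta>\alpha M/2$ implies $\alpha\Lambda_0<1$, and then the limit is zero by Theorem 2(a).

**Lower bound.** Put $k=M-3$, $d=\min\{1/4,\alpha k/160\}$ and $\Delta=d/100$. Give $B$ two leaves of value $\frac12$. Outside $B$, place one good leaf of value $\frac12+\Delta$ and $k$ bad leaves of value $\frac12-d$.

Let $p_t$ and $q_t$ count the bad and good pulls after initialisation and before round $t$. Let $\tau$ be the first round in which all outside indices are below $\frac12+d$. Then $\tau\ge M+2$.

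When the good leaf is pulled before $\tau$, its index is $\frac12+y$ with $y\ge d$. Its count is then at most $((y+d)/(y-\Delta))^2<5$ times that of any bad leaf. Hence $q_t\le5(1+p_t)$ for $t\le\tau$.

Define
$$W_t=\theta_t+\alpha d\,p_t/5-\alpha d\,q_t/50,$$
and let $\tau'$ be the first round with $W_t\ge\ln2$. For $t\le\tau$ with $t<\tau'$,
$$\theta_t\le1-\alpha d\,p_t/10.\tag{10}$$
In particular $1-\beta_t\ge1/4$. For a bad proposal and a good proposal respectively, the conditional mean of $e^{W_{t+1}-W_t}$ is at most
$$e^{-\alpha d\beta_t/4}\bigl(1+\beta_t(e^{\alpha d/5}-1)\bigr)\le1,\qquad e^{\alpha\Delta\beta_t}\bigl(1-\beta_t(1-e^{-2\alpha\Delta})\bigr)\le1.$$
A proposal in $B$ leaves $W$ unchanged. So $e^W$, stopped at $\tau\wedge\tau'$, is a supermartingale started at $1$. It reaches $2$ with probability at most $1/2$.

If $\tau<\tau'$, each bad leaf has count above $\ln\tau/(2d^2)$ in round $\tau$. Thus $p_\tau\ge k\ln\tau/(4d^2)$, and (10) gives $\theta_\tau\le1-4\ln\tau$. Round $\tau-1$ was a termination with $\beta_{\tau-1}\le e^2\tau^{-4}$. By (1), this has probability at most $e^2\sum_{t\ge6}t^{-4}<1/6$.

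Hence $\tau=\infty$ with probability at least $1/3$. On that event the good leaf is pulled $O(\ln T)$ times. Therefore $\liminf_T\mathcal R_T/T\ge\Delta/3\ge c\min\{1,\alpha M\}$. ∎

### A.5 Proof of Theorem 4

Put $n=\lceil(4\ln T/\alpha)^2\rceil$ and $\Delta=n^{-1/2}$. One leaf $g\notin B$ has Bernoulli rewards $Y_l$ of mean $\frac12+\Delta$. The other three leaves return exactly $\frac12$.

Let $a_k=\frac12-\frac1k\sum_{l\le k}Y_l$. Then $A_v=a_{N_g(v)}$ when $j_v=g$, and $A_v=0$ otherwise. With $h_l=\sum_{k=l}^n1/k$,
$$\sum_{k\le n}a_k=-\sqrt n+\sum_{l\le n}h_l(\mu_g-Y_l).$$
Here $\sum_lh_l^2=2n-h_1$ and $\max_lh_l=O(\ln n)$. By Lindeberg's central limit theorem, $n^{-1/2}\sum_{k\le n}a_k$ converges in law to $\mathcal N(-1,\frac12)$. So $\sum_{k\le n}a_k\ge\sqrt n$ with probability tending to an absolute constant $p>0$.

Let $\tau$ be the first round with $N_g(\tau)=n+1$. The sums below run over rounds $4<v<\tau\wedge(T+1)$. Each $a_k$ occurs in at most one terminating round, so for any selector,
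$$\mathbb E\Bigl(\sum(\beta_v-X_v)A_v\Bigr)^2\le\mathbb E\sum\beta_vA_v^2=\mathbb E\sum X_vA_v^2\le\sum_{k\le n}\Bigl(\Delta^2+\frac1{4k}\Bigr)=O(\ln n).$$
By Markov's inequality, both $|\sum(\beta_v-X_v)A_v|$ and $\sum\beta_vA_v^2$ are at most $n^{1/4}$ with probability $1-o(1)$, uniformly over selectors.

Suppose these events all hold and $\tau\le T+1$. Then $\sum X_vA_v=\sum_{k\le n}a_k\ge\sqrt n$. The cost $\eta$ only lowers each updated logit, so Lemma 7(a) gives
$$\theta_\tau\le\Phi(\theta_\tau)\le-\alpha\sqrt n+O(n^{1/4})\le-3\ln T-\alpha.$$
Round $\tau-1$ was therefore a termination with $\beta_{\tau-1}\le T^{-3}$. By (1), this has probability at most $T^{-2}$.

So $g$ is pulled at most $n$ times with probability at least $p-o(1)$. Hence
$$\mathcal R_T\ge(p-o(1))\,\Delta\,(T-n)=(p/4-o(1))\,\alpha T/\ln T.\qquad∎$$

### A.6 Proof of Theorem 5

Fix a small $d\le1/(16L^2)$ and put $\Delta=d^4/\ln T$. Let $G=\{g,g'\}$ and $B=\{b,b'\}$ have deterministic rewards
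$$\mu_g=1,\qquad\mu_{g'}=1-d,\qquad\mu_b=1-\Delta,\qquad\mu_{b'}=1-d^2.$$
Call a round *reinforcing* if $B$ is current and $g'$ is proposed. Such a round has $A_v\ge d/2$. In general, $-d^2\le A_v\le d$ when $B$ is current, and $A_v\le d^2$ when $G$ is current.

Write $Z_B(t)$ and $Z_G(t)$ for the potentials of the two logits before round $t$, and define
$$E_t=\{Z_B(t)\ge\alpha dt/(8L)\}.$$
Constants $C$ depend only on $\alpha$. The time $t_0$ is large in terms of $\alpha$, $d$ and the initial logits, and does not depend on $T$. By Lemma 7(b), for $t\ge t_0$,
$$E_t\ \Longrightarrow\ B\text{ was executed at least }t/(9L^2)\text{ times before round }t.\tag{11}$$

**Step 1: the start.** Suppose rounds $5,6,7$ terminate, so that they execute $g,b,b'$. Suppose also that rounds $8,\dots,t_0-1$ do not terminate. These later rounds are all reinforcing, because $g'$ is the only leaf of count one. Hence $E_{t_0}$ holds. This prefix has probability at least some $p_0>0$ independent of $T$.

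Now let $t=2^kt_0\le T/2$. Condition on any history before round $t$ that contains the prefix and $E_{t_0},E_{2t_0},\dots,E_t$. We show that $E_{2t}$ has conditional probability at least $1-Cd$.

A *run* is a maximal block of rounds with the same current option. Consider a run that follows a switch in round $r$. Call a round $v\in[t,2t)$ of this run *late* if $v\ge r+32d^2t$. For a late round,
$$s_v^2-s_r^2\ge2(v-r)/v\ge32d^2.$$

**Step 2: in a late round of a run of $G$, $u_{b'}(v)\ge1+d^4/s_v^2$.** Put $D=d^2-\Delta\in[d^2/2,d^2]$. The leaf $b'$ is executed only when its index exceeds $\mu_b$, so $N_{b'}(v)\le1+s_r^2/D^2$. Hence
$$u_{b'}(v)\ge1-d^2+\frac{Ds_v}{\sqrt{s_v^2-31d^2}}\ge1-\Delta+\frac{7d^4}{s_v^2}.$$
The claim follows from $\Delta\le2d^4/s_v^2$.

**Step 3: in a late round of a run of $B$, $u_{g'}(v)\ge u_g(v)+d^4/s_v^2$.** For the run begun in the prefix, this follows from $N_{g'}=1$ and $N_g=2$.

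For any later run, choose $t'=2^{k'}t_0\le t$ with $t'\le r<2t'$. The leaf $b'$ has at most $1+s_{t'}^2/D^2$ pulls before $t'$. By (11), $b$ was therefore pulled in a round $r'<t'$ with $r'\ge N_b(r')\ge t'/(10L^2)$. For large $t_0$ this gives
$$u_{b'}(r')\le u_b(r')\le1+d^2,\qquad s_r\le2s_{r'}.$$
Both bonuses in $B$ are thus at most $4d^2\le d$ in round $r$. Since $j_r\in B$, we get $u_{g'}(r)\le1+d$. So $n:=N_{g'}(r)=N_{g'}(v)$ satisfies $n\ge s_r^2/(4d^2)\ge2$.

At its last pull, $g'$ had index at least that of $g$. Hence $(n-1)^{-1/2}-N_g(v)^{-1/2}\ge d/s_r$. Moreover,
$$(n-1)^{-1/2}-n^{-1/2}\le n^{-3/2}\le8d^3/s_r^3.$$
With $x=d^2/s_r^2\le1/32$, these bounds give
$$u_{g'}(v)-u_g(v)\ge d\bigl[\sqrt{1+32x}\,(1-8x)-1\bigr]\ge d\bigl[(1+12x)(1-8x)-1\bigr]\ge dx.$$
This is at least $d^4/s_v^2$, as claimed.

**Step 4: most rounds reinforce.** During $[t,2t)$, the decreases of $Z_B$ total at most $\alpha Ld^2t\le\alpha dt/(16L)$. By Lemma 7(c), $B$ terminates with probability at most $C/(dt)$ in each round. So the expected number of runs meeting $[t,2t)$ is at most $C/d$.

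Also $Z_G\le Cd^2t$ throughout this interval. So whenever $G$ is current, it terminates with probability at least $1/(Cd^2t)$.

By Step 3, every non-reinforcing round in $[t,2t)$ is of one of three kinds.

1. *It is not late.* There are at most $32d^2t$ such rounds per run.
2. *It is late and the proposal lies in the current option.* By Steps 2 and 3, the executed leaf has index at least $1+d^4/s_{2t}^2$, and hence count at most $s_{2t}^6/d^8$. There are at most $4s_{2t}^6/d^8\le dt$ such rounds.
3. *The current option is $G$ and the proposal lies in $B$.* Each such round ends a run with probability at least $1/(Cd^2t)$. Their expected number is at most $Cd^2t$ times the expected number of runs.

The expected total is at most $Cdt$. By Markov's inequality, at least $t/2$ rounds reinforce with probability at least $1-Cd$. In that case
$$Z_B(2t)\ge Z_B(t)+\frac{\alpha dt}{4L}-\frac{\alpha dt}{16L},$$
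and $E_{2t}$ holds.

**Step 5: conclusion.** Take $d$ small enough that $Cd<1$, and let $T\ge t_0$. With probability at least $p_0(1-Cd)^{\log_2T}$, the event $E_t$ holds for some $t\in(T/2,T]$. By (11),
$$\mathcal R_T^{\mathrm{tg}}\ge\frac{p_0d^4}{18L^2}\cdot\frac{T^{\,1+\log_2(1-Cd)}}{\ln T}.$$
Since $d$ can be arbitrarily small and regret is at most $T$, the worst case is $T^{1-o(1)}$. ∎
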